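\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{{\bf E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Almost Lipschitz stability of the backward Burgers' problem under a Gaussian source condition,\\ for two classes of diffusion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for nonlinear backward parabolic problems often assume that the Fourier coefficients of the solution are $O(e^{-Bp^2})$. We show that in this class the backward problem for the forced Burgers' equation has modulus of continuity $\delta^{1-o(1)}$, initial time included, in two cases. In the first, the diffusion coefficient depends on time only and the initial state is not zero. In the second, it is continuous in time, has Gaussian cosine coefficients, and is never constant in space. No such estimate holds for the heat equation. In the first case the force alone determines the solution up to sign. In both cases, for forces of Sobolev smoothness above $1/2$, noisy values of the final state, the force and the coefficient at $n$ points give mean square error $n^{-1+o(1)}$. For a known constant coefficient and initial states bounded away from zero, the minimax risk is $n^{-1}\exp(\Theta(\sqrt{\log n}\,\log\log n))$.
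\end{abstract}

\section{Introduction}

Let $\Omega=(0,\pi)$. We study the recovery of $u$ from $(H,G,A)$ in the final value problem for the {\bf one-dimensional Burgers' equation}
\begin{equation}\label{burgers}
\left\{\begin{array}{ll}
u_t-(A(x,t)u_x)_x=uu_x+G(x,t),&\quad (x,t)\in\Omega\times(0,T),\\
u(x,t)=0,&\quad x\in\partial\Omega,\\
u(x,T)=H(x),&\quad x\in\Omega.
\end{array}\right.
\end{equation}
The problem is ill-posed, and a convergence rate at $t=0$ needs prior information on $u$. Nane, Tuan and Tuan \cite{NTT} regularize \eqref{burgers} by quasi-reversibility. Their assumption on $u=\sum_{p\ge1}u_p(t)\sin px$ implies the \emph{Gaussian source condition}
\begin{equation}\label{source}
|u_p(t)|\le Me^{-Bp^2},\qquad p\ge1,\quad 0\le t\le T,
\end{equation}
and their error bound at $t=0$ is logarithmic at best.

Conditions of this type are common in work on nonlinear backward problems \cite{Nam,KNT,TKA,Khoa}. They come from the heat equation. There the solutions $Me^{-Bp^2-p^2t}\sin px$ show that the H\"older exponent of stability at $t=0$ cannot exceed $B/(B+T)$. The nonlinear results we know treat the nonlinearity and the variable coefficient as perturbations. At $t=0$ they give logarithmic rates, or H\"older rates with a fixed exponent below one. For the backward Burgers' problem under weaker priors see \cite{Carasso,HDT}. For the optimality of logarithmic rates for linear equations under Sobolev priors see \cite{KRS}.

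We ask what the true rate is for \eqref{burgers} under \eqref{source}, and whether the final value is needed at all. It turns out that the term $uu_x$, or a dependence of $A$ on $x$, can remove almost all of the instability. We treat two classes of coefficients, and make no claim about others.
\begin{itemize}
\item[(A1)] $A=a(t)$ is measurable and $0\le a\le M$.
\item[(A2)] $A=\sum_{p\ge0}A_p(t)\cos px>0$, the $A_p$ are continuous, $|A_p|\le Me^{-Bp^2}$, and $A(\cdot,t)$ is non-constant for every $t\in[0,T]$.
\end{itemize}
The number $B>0$ may be arbitrarily small and $T$ arbitrarily large. Let $\delta$ be the error in $(H,G)$ and let $L=\log(1/\delta)$. Among solutions satisfying \eqref{source}, with forces bounded in $L^\infty(0,T;L^2(\Omega))$, we prove the following.
\begin{itemize}
\item Under (A1), if $u(\cdot,0)\ne0$, the error in $u$ is at most $\delta\exp(C\sqrt L\log L)$. For $A=1$ this is sharp up to the value of $C$.
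\item Under (A1), a given force admits at most one solution, with one exception: if $u_t=au_{xx}$, then $u$ and $-u$ have the same force. Outside this exception the preceding bound holds with no information on $H$.
\item Under (A2), the error in $u$ is at most $\delta\exp(C\sqrt L)$.
\end{itemize}
The second statement also shows how restrictive \eqref{source} is. Every smooth function satisfying it solves \eqref{burgers} for some $(H,G)$. But under (A1), once $G$ is fixed, at most two final values are compatible with it.

The reason is that, up to an error $\delta$, the difference of two solutions is a trigonometric polynomial of degree $O(\sqrt L)$. It solves a linear equation whose coefficients depend on $x$, and such an equation keeps creating higher modes. The work lies in bounding this effect from below for polynomials with arbitrary time dependence. Under (A1) we show that a very small residual would make the flow of the drift univalent on a large complex disc, and hence too close to the identity. Under (A2) we construct a weight in the complex plane for which a maximum principle holds backward in time.

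For $G=0$ and constant $A$, the complex singularities of solutions are classically found by the Cole--Hopf transformation. See \cite{BFPRT} for the question of entire solutions in hydrodynamics. Rigidity of Euler flows with finitely many modes is studied in \cite{EHS}. Lemma \ref{markov} below is a version of Pommerenke's inequality \cite{Pom}. The angle condition in Lemma \ref{back} is the time-reversed form of the one that makes the forward heat equation well posed for holomorphic functions on a square \cite{ELT}.

Our statistical results concern the observation model of \cite{NTT}. With $x_k=\pi\frac{2k-1}{2n}$, $k=1,\dots,n$, we observe
\begin{equation}\label{noise}
\widetilde H_k=H(x_k)+\sigma_k\epsilon_k,\quad
\widetilde G_k(t)=G(x_k,t)+\vartheta\xi_k(t),\quad
\widetilde A_k(t)=A(x_k,t)+\overline\vartheta\,\overline\xi_k(t).
\end{equation}
Here $0\le\sigma_k,\vartheta,\overline\vartheta\le V_{\max}$, the $\epsilon_k$ are independent standard normal variables, and each of $(\xi_k)$, $(\overline\xi_k)$ is a family of independent Brownian motions. The upper bounds allow any dependence between the three families, including the choice $\overline\xi_k=\xi_k$ of \cite{NTT}. In the two cases above, for forces of Sobolev smoothness greater than $1/2$, we obtain mean square error $n^{-1+o(1)}$ uniformly in time. The estimator is defined by a non-convex minimization, and we do not study its numerical cost.

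Section \ref{sec2} fixes notation and proves the estimates for polynomials. Section \ref{sec3} contains the stability theorem, the convergence rates and the lower bound.

\section{Notation and auxiliary lemmas}\label{sec2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the maximum over real $x$, and $u(t)=u(\cdot,t)$. Let $\U$ be the set of real functions $u=\sum_{p\ge1}u_p(t)\sin px$ such that
\[
|u_p(t)|\le Me^{-Bp^2},\qquad |u_p(t)-u_p(t')|\le Mp\,|t-t'|,\qquad t,t'\in[0,T].
\]
By the Arzel\`a--Ascoli theorem, $\U$ is compact in $C([0,T];C^1(\overline\Omega))$. We define $\cN_Au=u_t-(Au_x)_x-uu_x$ through its sine coefficients
\begin{equation}\label{coef}
(\cN_Au)_p=u_p'+\frac{2p}{\pi}\int_0^\pi\Big(Au_x+\frac{u^2}2\Big)\cos px\,dx .
\end{equation}
If $A,G\in L^\infty(0,T;L^2(\Omega))$, this formula shows that any solution of \eqref{burgers} satisfying \eqref{source} lies in $\U$ after $M$ is enlarged.

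Errors in the data are measured in the weak norms
\[
|v|_*=\sum_{p\ge1}2^{-p}|v_p|,\qquad \|r\|_*=\int_0^T|r(t)|_*\,dt .
\]
These are dominated by the norms of $L^2(\Omega)$ and $L^1(0,T;L^2(\Omega))$. For a sine or cosine series $v$, we denote by $v^K$ its partial sum over $p\le K$. Unless stated otherwise, constants $C$ depend only on $B,M,T$ and $A$.

\begin{lemma}\label{markov}
Let $E\subset\mathbb C$ be compact and connected, with diameter $d$, and let $[-1,1]\subset E$. Let $Q$ be a polynomial of degree at most $N$, where $N\ge1$. Then
\begin{align}
|Q(\zeta)|&\le e^4\max_E|Q|&&\text{if }\operatorname{dist}(\zeta,E)\le d/N^2,\label{m1}\\
|(1-s^2)Q''(s)-sQ'(s)|&\le 200N^4\max_E|Q|&&\text{if }s\in E.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
By the maximum principle, it suffices to prove \eqref{m1} in the unbounded component of $\mathbb C\setminus E$. Let $\psi(w)=cw+O(1)$, $c>0$, map $\{|w|>1\}$ conformally onto this component. We use the classical bounds $c\ge d/4$ and $|\psi'(w)|\ge c(1-|w|^{-2})$; see \cite{Duren}. For $\zeta=\psi(w)$, Koebe's one-quarter theorem gives
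\[
\operatorname{dist}(\zeta,E)\ge\frac14(|w|-1)|\psi'(w)|\ge\frac d{16}\,\frac{(|w|-1)^2}{|w|}\ge\frac d{16}\log^2|w| .
\]
Hence $\log|w|\le4/N$. The maximum principle for $w^{-N}Q(\psi(w))$ now gives \eqref{m1}.

By Cauchy's estimate, $|Q^{(j)}(s)|\le j!\,e^4(N^2/d)^j\max_E|Q|$ for $s\in E$. Since $|s|\le d$ and $|1-s^2|\le d^2$ on $E$, and $3e^4<200$, we obtain \eqref{m2}.
\end{proof}

The next lemma is the main estimate for (A1). No final value appears in it.

\begin{lemma}\label{flow}
Let $\Lambda\ge1$ and $\kappa>0$. There is $N_0=N_0(\Lambda,\kappa,T)$ such that the following holds for $N\ge N_0$. Let $a(t)$ be measurable with $|a|\le\Lambda$. Let $b(x,t)$ be a real sine polynomial of degree at most $N$ with
\[
|b|,\,|b_x|\le\Lambda,\qquad |b(x,t)-b(x,t')|\le\Lambda N^2|t-t'|,\qquad \|b(0)\|_\infty\ge\kappa .
\]
Let $P(x,t)$ be a cosine polynomial of degree at most $N$ whose coefficients are Lipschitz in $t$, and put $f=P_t-aP_{xx}-bP_x$. Then
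\[
\|P_x(0)\|_\infty\le N^{25N}\int_0^T\|f(t)\|_\infty\,dt .
\]
\end{lemma}

\begin{proof}
Define polynomials in $s=\cos x$ by
\[
Q(s,t)=P(x,t)-P(0,0),\qquad \beta(s,t)=b(x,t)\sin x,\qquad F(s,t)=f(x,t).
\]
Then $\deg Q\le N$, $\deg F\le2N$ and $Q(1,0)=0$. For almost every $t$ and all $s\in\mathbb C$,
\begin{equation}\label{Qeq}
Q_t+\beta Q_s=a\big((1-s^2)Q_{ss}-sQ_s\big)+F .
\end{equation}
Put $\tau=N^{-5}\le T$, $R=N^6$, $D=\{|s|\le R\}$ and $m=\max_D|Q(\cdot,0)|$. Bernstein's inequality gives $\|P_x(0)\|_\infty\le Nm$. So it suffices to derive a contradiction from
\[
m>N^{24N}\int_0^T\|f\|_\infty\,dt .
\]
We have $|F(s,t)|\le(2|s|+1)^{2N}\|f(t)\|_\infty$ by the Bernstein--Walsh inequality for $[-1,1]$. For large $N$ our assumption therefore implies
\begin{equation}\label{Fsmall}
\int_0^T\max_{|s|\le N^{11}}|F(s,t)|\,dt\le N^{-N}m .
\end{equation}

{\bf Step 1.} \emph{$Q$ is almost constant along complex characteristics.}
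Let $\partial_t\Phi_t(s)=\beta(\Phi_t(s),t)$ and $\Phi_0(s)=s$. For real $x$ we have $\Phi_t(\cos x)=\cos X_t(x)$, where $X_t$ is the flow of $-b$ on $[0,\pi]$. Thus $\Phi_t$ maps $[-1,1]$ onto itself and fixes $\pm1$.

Let $t_*\le\tau$ be the largest time such that all trajectories starting in $D$ exist and stay in $\{|s|\le N^{11}\}$ on $[0,t_*]$. For $t\le t_*$ the map $\Phi_t$ is holomorphic and injective on $D$, and $E_t=\Phi_t(D)$ is a compact connected set containing $[-1,1]$. Put $m_*=\max_{t\le t_*}\max_{E_t}|Q(\cdot,t)|$. Integrating \eqref{Qeq} along a trajectory and using \eqref{m2} and \eqref{Fsmall}, we get
\[
|Q(\Phi_t(s),t)-Q(s,0)|\le200\Lambda N^4\tau\,m_*+N^{-N}m,\qquad s\in D,\ t\le t_* .
\]
Since $N^4\tau=1/N$, for large $N$ this gives first $m_*\le2m$, and then
\begin{equation}\label{transport}
|Q(\Phi_t(s),t)-Q(s,0)|\le m/16,\qquad s\in D,\ t\le t_* .
\end{equation}

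{\bf Step 2.} \emph{The characteristics do not escape.}
Fix $t\le t_*$. Koebe's growth theorem \cite{Duren} states that
\begin{equation}\label{koebe}
\frac{|\Phi_t'(0)|\,|s|}{(1+|s|/R)^2}\le|\Phi_t(s)-\Phi_t(0)|\le\frac{|\Phi_t'(0)|\,|s|}{(1-|s|/R)^2},\qquad |s|<R .
\end{equation}
Taking $s=1$ on the left gives $|\Phi_t'(0)|\le3$. Since $\deg Q\le N$, there is $s_1$ with $|s_1|=R(1-1/N)$ and
\[
|Q(s_1,0)|\ge(1-1/N)^Nm\ge m/4 .
\]
Let $\zeta=\Phi_t(s_1)$. By \eqref{koebe}, and by \eqref{transport} at $s_1$ and at $1$,
\[
|\zeta-1|\le4N^8,\qquad |Q(\zeta,t)-Q(1,t)|\ge m/8 .
\]
Let $d$ be the diameter of $E_t$ and $\rho=d/N^2$. By \eqref{m1}, $|Q(s,t)-Q(1,t)|\le4e^4m$ for $|s-1|\le\rho$. Either $\rho<|\zeta-1|$, or the Schwarz lemma gives $m/8\le4e^4m|\zeta-1|/\rho$. In both cases $\rho\le32e^4|\zeta-1|$, so $d\le128e^4N^{10}$.

As $0\in E_t$, for large $N$ the set $E_{t_*}$ lies in $\{|s|\le N^{11}/2\}$. By the maximality of $t_*$, this forces $t_*=\tau$.

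{\bf Step 3.} \emph{The flow is too close to the identity.}
By \eqref{koebe}, $|\Phi_\tau(s)-\Phi_\tau(0)|\le6R$ for $|s|\le R/2$. Cauchy's estimate on discs of radius $R/4$ gives $|\Phi_\tau''|\le200/R$ on $[-1,1]$. Since $\Phi_\tau$ fixes $\pm1$,
\begin{equation}\label{nearid}
|\Phi_\tau(s)-s|\le100N^{-6},\qquad s\in[-1,1].
\end{equation}
Choose $x_0\in\Omega$ with $|b(x_0,0)|\ge\kappa$. Because $b$ vanishes at $0$ and $\pi$, we have $\sin x_0\ge\kappa/(2\Lambda)$. Also $|X_t(x_0)-x_0|\le\Lambda t$. Hence
\[
|\Phi_\tau(\cos x_0)-\cos x_0|=\Big|\int_0^\tau b(X_t(x_0),t)\sin X_t(x_0)\,dt\Big|
\ge\frac{\kappa^2}{2\Lambda}N^{-5}-2\Lambda^2N^{-8}.
\]
This contradicts \eqref{nearid} for large $N$.
\end{proof}

For (A2) we first find a complex band in which the coefficient behaves like a single exponential.

\begin{lemma}\label{band}
Let $\alpha(z)=\sum_{p\ge0}\alpha_p\cos pz$ be non-constant and positive on $\mathbb R$, with $|\alpha_p|\le Me^{-Bp^2}$. There are $0<y_-<y_+$ and an integer $d\ge1$ such that $\alpha$ has no zero in $\mathcal B=\{y_-\le\im z\le y_+\}$, and
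\[
\Big|\frac{i\alpha'}{\alpha}-d\Big|\le\frac d{20}\ \text{ in }\mathcal B,\qquad
\min_{\im z=y_+}\log|\alpha|\ge\max_{\im z=y_-}\log|\alpha|+10 .
\]
\end{lemma}

\begin{proof}
Constants in this proof depend on $\alpha$. We have $|\alpha(x+iy)|\le Ce^{y^2/(4B)}$. Thus $\alpha(z)=\mathcal A(\cos z)$, where $\mathcal A$ is entire and $\log\max_{|s|=r}|\mathcal A|=O(\log^2r)$. By Hadamard's theorem,
\[
\mathcal A(s)=\mathcal A(0)\prod_j(1-s/s_j),
\]
with at least one factor. Write $s_j=\cos z_j$ with $y_j=\im z_j>0$. Jensen's formula gives $\nu(y):=\#\{j:y_j\le y\}\le C(1+y)$. Next,
\[
\frac{\alpha'(z)}{\alpha(z)}=\frac12\sum_j\Big(\cot\frac{z-z_j}2+\cot\frac{z+z_j}2\Big),\qquad
\Big|\cot\frac\zeta2+i\operatorname{sgn}\im\zeta\Big|\le\frac2{e^{|\im\zeta|}-1}.
\]
For $y=\im z>0$ different from all the $y_j$, it follows that
\[
\Big|\frac{i\alpha'(z)}{\alpha(z)}-\nu(y)\Big|\le S(y):=\sum_j\frac2{e^{|y-y_j|}-1}.
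\]
In particular $\partial_y\log|\alpha|\ge\nu-S$ and $|\partial_x\log|\alpha||\le S$. By periodicity in $x$, it now suffices to find an interval $[y_-,y_+]$ containing no $y_j$, on which $\nu=d\ge1$ and $S\le S_0$, where
\begin{equation}\label{need}
S_0\le d/20,\qquad (d-S_0)(y_+-y_-)\ge\pi S_0+10 .
\end{equation}

{\bf Case 1.} There are finitely many $z_j$. Then $S(y)\to0$ as $y\to\infty$. Take $y_-$ large and $y_+=y_-+20$.

{\bf Case 2.} There are infinitely many $z_j$. For $Y\ge1$ let $I_Y$ be the set of $y\in[Y,2Y]$ at distance at least $2\rho$ from every $y_j$. By the bound on $\nu$, we can fix $\rho>0$ so small that $|I_Y|\ge Y/2$ for all $Y\ge1$. Moreover,
\[
\int_{I_Y}S\,dy\le C\nu(2Y+1)+C\sum_{y_j>2Y+1}e^{2Y-y_j}\le CY .
\]
So $S(y_-)\le C$ for some $y_-\in I_Y$. Put $y_+=y_-+\rho$. On $[y_-,y_+]$ each term of $S$ is at most $1+e^\rho$ times its value at $y_-$. Thus $S\le S_0$ there, with $S_0$ independent of $Y$. Since $d=\nu(y_-)\to\infty$ as $Y\to\infty$, \eqref{need} holds for large $Y$.
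\end{proof}

\begin{lemma}\label{back}
Assume (A2). There are $K_0$ and $C$ such that the following holds for all $K\ge K_0$ and $b\in\U$. Let $P$ be a cosine polynomial of degree at most $2K$ whose coefficients are Lipschitz in $t$, and put $f=P_t-A^KP_{xx}-b^KP_x$. Then
\[
\max_{0\le t\le T}\|P(t)\|_\infty\le e^{CK}\Big(\|P(T)\|_\infty+\int_0^T\|f(t)\|_\infty\,dt\Big).
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} \emph{The weight.}
Fix $t_0\in[0,T]$ and apply Lemma \ref{band} to $\alpha=A(\cdot,t_0)$. Until the last paragraph, constants may depend on $t_0$. In $\mathcal B$ let $\theta\in(-\pi,\pi]$ be the argument of $-\alpha$, and put
\[
h=\log|\alpha|+\frac{\theta^2}4-h_0,\qquad h_0=3+\max_{\im z=y_-}\log|\alpha| .
\]
The function $h$ is continuous and periodic. It is negative on the lower edge of $\mathcal B$ and greater than $1$ on the upper edge.

Let $g(h)=0$ for $h\le0$, $g(h)=h^3/(1-h)$ for $0<h<1$, and $g(h)=+\infty$ for $h\ge1$. On $(-\infty,1)$ the function $g$ is $C^2$, with $g',g''\ge0$. On the strip $\mathcal S=\{|\im z|\le y_+\}$ define a continuous even weight by
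\[
\omega(z)=1\ \text{ for }|\im z|\le y_-,\qquad \omega(\pm z)=e^{-g(h(z))}\ \text{ for }z\in\mathcal B .
\]
The function $\Psi(t)=\max_{\mathcal S}\omega|P(\cdot,t)|$ is Lipschitz.

{\bf Step 2.} \emph{An inequality at a maximum point.}
Suppose that $\Psi(t)>0$ is attained at $z_*$. As $P$ is even, we may assume $\im z_*\ge0$. We claim that, for $t$ in a neighbourhood $I$ of $t_0$ and $K$ large, both independent of $P$ and $b$,
\begin{equation}\label{claim}
\re\frac{A^KP_{zz}+b^KP_z}{P}(z_*,t)\ge-C .
\end{equation}
If $\im z_*\le y_-$, then $\omega=1$ near $z_*$. So $P(\cdot,t)$ is constant and \eqref{claim} holds.

Otherwise $z_*$ is interior to $\mathcal B$ and $h(z_*)<1$. Let $\ell$ be the branch of $\log(-\alpha)$ near $z_*$ with $\im\ell(z_*)=\theta(z_*)$, and put $\tilde h=\re\ell+(\im\ell)^2/4-h_0$. This function is smooth, and $\tilde h\ge h$ with equality at $z_*$. Hence $\log|P|-g(\tilde h)$ has a local maximum at $z_*$. The Hessian of the harmonic function $\log|P|$ has eigenvalues $\pm|(P_z/P)_z|$. So the first and second order conditions at $z_*$ give
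\[
\frac{P_z}P=g'q,\qquad \Big|\Big(\frac{P_z}P\Big)_z\Big|\le C(g'+g''),\qquad
q:=\tilde h_x-i\tilde h_y=\frac{\alpha'}\alpha\Big(1-\frac{i\theta}2\Big).
\]
Now
\[
\alpha q^2=|\alpha|\Big(\frac{i\alpha'}\alpha\Big)^2e^{i\theta}\Big(1-\frac{i\theta}2\Big)^2 .
\]
The odd function $\theta-2\arctan(\theta/2)$ is increasing. Therefore
\[
|\arg(\alpha q^2)|\le2\arcsin\frac1{20}+\pi-2\arctan\frac\pi2<1.24<\frac\pi2 .
\]
Since $|\alpha|$ and $|q|$ are bounded above and away from zero on $\mathcal B$, we get $\re(\alpha q^2)\ge2c_0$ for a constant $c_0>0$.

For $t$ near $t_0$ and $K$ large, $A^K(\cdot,t)$ is uniformly close to $\alpha$ on $\mathcal S$, so $\re(A^Kq^2)\ge c_0$. Also $|A^K|+|b^K|\le C$ on $\mathcal S$. Using $P_{zz}/P=(P_z/P)^2+(P_z/P)_z$, we see that the left side of \eqref{claim} is at least
\[
c_0g'^2-C(g'+g'').
\]
This is bounded below on $(-\infty,1)$, because $g'\sim(1-h)^{-2}$ and $g''\sim2(1-h)^{-3}$ as $h\to1$. This proves \eqref{claim}.

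{\bf Step 3.} \emph{Integration in time.}
Let $t\in I\cap(0,T)$ be a point where $\Psi$ and the coefficients of $P$ are differentiable. If $\Psi(t)>0$, then $\omega(z_*)|P(z_*,\cdot)|$ touches $\Psi$ from below at $t$. Hence
\[
\Psi'(t)=\Psi(t)\,\re\frac{P_t}{P}(z_*,t)\ge-C\Psi(t)-\max_{\mathcal S}|f(\cdot,t)| .
\]
If $\Psi(t)=0$, then $\Psi'(t)=0$ and the same lower bound holds.

We have $\|P(t)\|_\infty\le\Psi(t)$. Both $P$ and $f$ have degree at most $3K$, so their maxima on $\mathcal S$ are at most $e^{3Ky_+}$ times their maxima on $\mathbb R$. Gronwall's inequality gives
\[
\|P(t)\|_\infty\le e^{CK}\Big(\|P(t')\|_\infty+\int_t^{t'}\|f\|_\infty\Big),\qquad t<t',\quad t,t'\in I .
\]
Finally, divide $[0,T]$ into finitely many intervals, each contained in one such $I$, and iterate.
\end{proof}

The last lemma reduces the difference of two solutions to a polynomial.

\begin{lemma}\label{reduce}
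Assume (A1) or (A2). Let $u,\tilde u\in\U$ and $0<\delta\le1/20$ satisfy $\|\cN_A\tilde u-\cN_Au\|_*\le\delta$. Put
\[
w=\tilde u-u,\qquad b=\frac{u+\tilde u}2,\qquad K=\Big\lceil\sqrt{B^{-1}\log(1/\delta)}\,\Big\rceil .
\]
There is a cosine polynomial $P$ with Lipschitz coefficients such that $P_x=w^{2K}$, $P(T)$ has mean zero, and $f=P_t-A^KP_{xx}-b^KP_x$ satisfies
\[
\int_0^T\big(\|f\|_\infty+\|f_x\|_\infty\big)\,dt+\max_t\|w-w^{2K}\|_\infty\le e^{CK}\delta .
\]
\end{lemma}

\begin{proof}
Write $v=w^{2K}$. Since $e^{-BK^2}\le\delta$, the tails $w-v$, $w-w^K$, $b-b^K$ and $A-A^K$ are $O(K^2\delta)$ in $C^2(\overline\Omega)$, uniformly in $t$. Hence the functions
\[
\Gamma_0=(Aw_x+bw)_x,\qquad\Gamma_1=(A^Kv_x+b^Kv)_x,\qquad\Gamma_2=(A^Kw^K_x+b^Kw^K)_x
\]
differ from one another by $O(K^2\delta)$ uniformly.

We have $r:=\cN_A\tilde u-\cN_Au=w_t-\Gamma_0$. The sine polynomial $\varrho=v_t-\Gamma_1$ has degree at most $3K$. For $p\le2K$ we have $\varrho_p=r_p+O(K^2\delta)$. For $p>2K$ we have $\varrho_p=(\Gamma_2-\Gamma_1)_p=O(K^2\delta)$, because $\Gamma_2$ has degree at most $2K$. Thus
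\[
\int_0^T\sum_p|\varrho_p|\,dt\le(4^K+CK^3)\delta .
\]
Take $P=c(t)-\sum_{p\le2K}p^{-1}w_p(t)\cos px$, where $c(T)=0$ and $c'$ is the spatial mean of $A^Kv_x+b^Kv$. Then $f$ has mean zero and $f_x=\varrho$, which proves the lemma.
\end{proof}

\section{Stability and regularized solutions for the backward problem}\label{sec3}

We can now state the main result. Throughout, $L=\log(1/\delta)$.

\begin{theorem}\label{stab}
Let $u,\tilde u\in\U$ and $0<\delta\le1/20$ satisfy $\|\cN_A\tilde u-\cN_Au\|_*\le\delta$.
\begin{itemize}
\item[(a)] If (A1) holds and $\|u(0)+\tilde u(0)\|\ge\kappa>0$, then, with $C=C(B,M,T,\kappa)$,
\begin{equation}\label{staba}
\max_{0\le t\le T}\|\tilde u(t)-u(t)\|\le\delta\exp\big(C\sqrt L\,\log L\big).
\end{equation}
\item[(b)] If (A2) holds and $|\tilde u(T)-u(T)|_*\le\delta$, then, with $C=C(B,M,T,A)$,
\[
\max_{0\le t\le T}\|\tilde u(t)-u(t)\|\le\delta\exp\big(C\sqrt L\big).
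\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\U$ is bounded and $\log L>1$, we may assume that $\delta$ is small. Take $w,b,K,P,f$ from Lemma \ref{reduce}. It suffices to estimate $v=P_x=w^{2K}$.

(a) For small $\delta$ we have $\|b^K(0)\|_\infty\ge\kappa/4$. The Lipschitz constant of $b^K$ in time is at most $MK^2$. So Lemma \ref{flow} applies to $b^K$, with $N=2K$ and $\Lambda=\Lambda(B,M)$, and gives
\[
\|v(0)\|_\infty\le(2K)^{50K}e^{CK}\delta .
\]
Moreover $v_t-av_{xx}-(b^Kv)_x=f_x$ and $a\ge0$, so
\[
\frac12\frac d{dt}\|v\|^2\le\frac12\int_\Omega b^K_xv^2\,dx+\|f_x\|\,\|v\| .
\]
Hence $\max_t\|v(t)\|\le C(\|v(0)\|+\int_0^T\|f_x\|\,dt)$. Since $K\le C\sqrt L$, this proves \eqref{staba}.

(b) We have $\|P(T)\|_\infty\le\sum_{p\le2K}|w_p(T)|\le4^K\delta$. Lemma \ref{back} and Bernstein's inequality give $\|v(t)\|_\infty\le2K\|P(t)\|_\infty\le e^{CK}\delta$ for all $t$.
\end{proof}

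\begin{corollary}\label{unique}
Assume (A1). If $u,\tilde u\in\U$ and $\cN_Au=\cN_A\tilde u$, then either $\tilde u=u$, or $\tilde u=-u$ and $u_t=au_{xx}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{stab}(a) on $[t,T]$ and let $\delta\to0$. For each $t<T$, either $\tilde u(t)=-u(t)$, or $\tilde u=u$ on $[t,T]$. On any time interval where $\tilde u=-u$ we have
\[
0=\cN_Au-\cN_A(-u)=2(u_t-au_{xx}).
\]
Suppose that $\tilde u\ne-u$, and let $t_1$ be the infimum of the times with $\tilde u(t)\ne-u(t)$. By continuity $\tilde u=u$ on $[t_1,T]$. If $t_1>0$, then $u(t_1)=0$ and $u_p'=-ap^2u_p$ on $[0,t_1]$. So $u=\tilde u=0$ on $[0,t_1]$, and $\tilde u=u$ everywhere.
\end{proof}

The exception does occur: if $u\in\U$ and $u_t=au_{xx}$, then $u$ and $-u$ both have the force $-uu_x$.

\begin{corollary}\label{local}
In Theorem \ref{stab}(a), the condition $\|u(0)+\tilde u(0)\|\ge\kappa$ can be replaced by $\|u(0)\|\ge\kappa$ together with either of the following.
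\begin{itemize}
\item[(i)] $|\tilde u(T)-u(T)|_*\le\delta$. Then $C=C(B,M,T,A,\kappa)$.
\item[(ii)] $u$ does not solve $u_t=au_{xx}$ on $\Omega\times(0,T)$. Then $C$ depends also on $u$.
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to show that $\|\tilde u(0)-u(0)\|\le\kappa$ once $\delta$ is small enough, since then $\|u(0)+\tilde u(0)\|\ge\kappa$. Suppose that this fails for a sequence of pairs with $\delta\to0$, where in case (ii) $u$ is fixed. By compactness a subsequence converges to a pair $u\ne\tilde u$ in $\U$. Integrating \eqref{coef} in time and passing to the limit gives $\cN_Au=\cN_A\tilde u$.

By Corollary \ref{unique}, $\tilde u=-u$ and $u_t=au_{xx}$. This contradicts (ii). In case (i) we also have $u(T)=\tilde u(T)$, so $u(T)=0$. Then $u=\tilde u=0$, again a contradiction.
\end{proof}

\begin{remark}
Under (A1) the estimate fails at $u\equiv0$, even with final data. Take $A=1$ and $\tilde u=\eta e^{-p^2t}\sin px$, with $\eta=Me^{-(B+T)p^2}$ and $p$ large. Then $\tilde u\in\U$ and $\|\tilde u(0)\|\ge\eta$, while the data have size at most $\eta^2+\eta e^{-Tp^2}\le C\eta^{(B+2T)/(B+T)}$.
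\end{remark}

We turn to the random model \eqref{noise}. As in \cite{NTT}, we assume Sobolev smoothness $\mu>\frac12$ of the force:
\begin{equation}\label{sobolev}
\sum_{p\ge1}p^{2\mu}G_p(t)^2\le M^2\qquad\text{for almost every }t .
\end{equation}
Let $n\ge20$ and $J=\lceil\log_2n\rceil$. Define
\[
\widehat H=\sum_{p=1}^J\Big[\frac2n\sum_{k=1}^n\widetilde H_k\sin px_k\Big]\sin px,\qquad
\widehat A=\frac1n\sum_{k=1}^n\widetilde A_k(t)+\sum_{p=1}^J\Big[\frac2n\sum_{k=1}^n\widetilde A_k(t)\cos px_k\Big]\cos px,
\]
and define $\widehat G$ like $\widehat H$, using $\widetilde G_k(t)$. For $\lambda\in\{0,1\}$ and $v\in\U$ put
\[
\mathcal J_\lambda(v)=\|\cN_{\widehat A}v-\widehat G\|_*+\lambda\,|v(T)-\widehat H|_* .
\]
This functional is continuous for the norm $\|v\|_{C([0,T];C^1)}+\|v_t\|_*$, in which $\U$ is separable. Fix a dense sequence in $\U$. The regularized solution $\widehat U_{n,\lambda}$ is its first term satisfying $\mathcal J_\lambda\le\inf_\U\mathcal J_\lambda+1/n$. It is a measurable function of the data, and its construction uses $B$ and $M$. For $\lambda=0$ it does not use the observations of $H$.

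\begin{theorem}\label{rate}
Let $u\in\U$ solve \eqref{burgers}, and assume \eqref{sobolev}.
\begin{itemize}
\item[(a)] If (A1) holds and $\|u(0)\|\ge\kappa>0$, then
\[
\E\max_{0\le t\le T}\|\widehat U_{n,1}(t)-u(t)\|^2\le\frac1n\exp\big(C\sqrt{\log n}\,\log\log n\big).
\]
\item[(b)] If (A2) holds, then
\[
\E\max_{0\le t\le T}\|\widehat U_{n,1}(t)-u(t)\|^2\le\frac1n\exp\big(C\sqrt{\log n}\big).
\]
\end{itemize}
The constants depend only on $B,M,T,A,\mu,V_{\max}$ and, in (a), on $\kappa$. If in (a) $u$ does not solve $u_t=au_{xx}$, the same bound holds for $\widehat U_{n,0}$, with $C$ depending also on $u$.
\end{theorem}

\begin{proof}
For an integer $j$, the average $\frac1n\sum_k\cos jx_k$ equals $(-1)^l$ if $j=2nl$, and is zero if $2n$ does not divide $j$. So, for $1\le p\le J<n$, the Cauchy--Schwarz inequality and \eqref{sobolev} give
\[
|\E\widehat G_p(t)-G_p(t)|\le\sum_{l\ge1}\big(|G_{2nl-p}(t)|+|G_{2nl+p}(t)|\big)\le Cn^{-\mu}.
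\]
The variance of $\widehat G_p(t)$ is at most $4TV_{\max}^2/n$. Since $\mu>\frac12$, we obtain $\E|\widehat G_p(t)-G_p(t)|^2\le C/n$. The same argument applies to the coefficients of $\widehat H$ and $\widehat A$.

The modes $p>J$ contribute $O(1/n)$ to $|H|_*$, to $\|G\|_*$ and to $\|A(t)\|$. By \eqref{coef},
\[
\sup_{v\in\U}\|\cN_{\widehat A}v-\cN_Av\|_*\le C_1\int_0^T\|\widehat A-A\|\,dt .
\]
Minkowski's inequality therefore shows that
\[
Z:=C_1\int_0^T\|\widehat A-A\|\,dt+\|\widehat G-G\|_*+|\widehat H-H|_*
\qquad\text{satisfies}\qquad \E Z^2\le\frac{C\log n}n .
\]
For every $v\in\U$, the value $\mathcal J_\lambda(v)$ differs by at most $Z$ from $\|\cN_Av-G\|_*+\lambda|v(T)-H|_*$. The latter vanishes at $v=u$. Hence
\[
\|\cN_A\widehat U_{n,\lambda}-\cN_Au\|_*+\lambda\,|\widehat U_{n,\lambda}(T)-u(T)|_*\le\delta:=2Z+\frac1n .
\]
If $\delta\le1/20$, apply Corollary \ref{local} or Theorem \ref{stab}(b), noting that $L\le\log n$. If $\delta>1/20$, the error is at most $C\delta$, because $\U$ is bounded. In either event the error is at most $\delta\exp(C\sqrt{\log n}\log\log n)$ in case (a), and at most $\delta\exp(C\sqrt{\log n})$ in case (b). Squaring and taking expectations completes the proof.
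\end{proof}

Finally we show that for $A=1$ the correction factors in Theorems \ref{stab}(a) and \ref{rate}(a) have the right form. Let $\U_\kappa$ be the set of $u\in\U$ such that $\|u(0)\|\ge\kappa$ and $G=\cN_1u$ satisfies \eqref{sobolev}.

\begin{theorem}\label{lower}
Let $A=1$, and let $\kappa>0$ be small enough in terms of $B,M,\mu$. There is $c>0$ with the following properties.
\begin{itemize}
\item[(a)] For every small $\delta$ there are $u^\pm\in\U_\kappa$ with $\|u^+(0)+u^-(0)\|\ge\kappa$ such that
\begin{gather*}
\|\cN_1u^+-\cN_1u^-\|_*+|u^+(T)-u^-(T)|_*\le\delta,\\
\|u^+(0)-u^-(0)\|\ge\delta\exp\big(c\sqrt L\log L\big).
\end{gather*}
\item[(b)] In \eqref{noise} let $\sigma_k=\sigma>0$, $\vartheta>0$ and $\overline\vartheta=0$, and let $(\epsilon_k)$ be independent of $(\xi_k)$. For large $n$, every estimator $\widehat u$ of $u(0)$ satisfies
\[
\sup_{u\in\U_\kappa}\E\|\widehat u-u(0)\|^2\ge\frac1n\exp\big(c\sqrt{\log n}\,\log\log n\big).
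\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $b=\kappa\sin x$. Take $\kappa\le\min(1,Me^{-B})$ so small that $\cN_1b=\kappa\sin x-\frac{\kappa^2}2\sin2x$ satisfies \eqref{sobolev} with $M/2$ in place of $M$. Put
\[
N=\Big\lfloor\sqrt{L/(18B)}\Big\rfloor,\qquad \eta=\delta N^{N/2}.
\]
Let $v=\sum_{p=N}^{3N}v_p(t)\sin px$ solve
\[
v_p'=-p^2v_p+\frac{\kappa p}2(v_{p-1}-v_{p+1}),\quad N\le p\le3N,\qquad v(x,0)=\eta\sin2Nx,
\]
where $v_{N-1}=v_{3N+1}=0$. In the maximum norm, the diagonal part generates a semigroup of norm $e^{-N^2t}$. The coupling has norm at most $3N$ and moves the index by one. For $N\ge6$ the Duhamel series gives
\begin{equation}\label{duhamel}
|v_p(t)|\le\eta e^{-N^2t}\sum_{j\ge|p-2N|}\frac{(3Nt)^j}{j!}\le\eta\Big(\frac6N\Big)^{|p-2N|}e^{-N^2t/2}.
\end{equation}

Set $u^\pm=b\pm v/2$. We have $e^{9BN^2}\le\delta^{-1/2}$ and $N^{N/2}=\delta^{-o(1)}$. Thus $N^j\eta e^{9BN^2}\to0$ for every fixed $j$ as $\delta\to0$. Also, $\cN_1u^\pm-\cN_1b$ is a sine polynomial of degree at most $6N$ with coefficients $O(N^3\eta)$. It follows that $u^\pm\in\U_\kappa$ for small $\delta$. Clearly $\|u^+(0)+u^-(0)\|\ge\kappa$.

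The difference of the two forces is
\[
r=v_t-v_{xx}-(bv)_x=\frac\kappa2\Big[(N-1)v_N\sin(N-1)x-(3N+1)v_{3N}\sin(3N+1)x\Big].
\]
It vanishes at $t=0$. By \eqref{duhamel} and the equations for $v_N$ and $v_{3N}$,
\begin{equation}\label{tiny}
\max_{x,t}\big(|r|+|r_t|\big)+\|v(T)\|_\infty\le CN^4\eta\Big[\Big(\frac6N\Big)^N+e^{-N^2T/2}\Big]=o(\delta).
\end{equation}
On the other hand, $\|u^+(0)-u^-(0)\|\ge\eta$ and $\frac N2\log N\ge c\sqrt L\log L$. This proves (a).

(b) Take $\delta=n^{-1/2}$ in this construction. Since $r(x_k,0)=0$, the Cameron--Martin formula shows that the Kullback--Leibler divergence between the laws of the data under $u^+$ and $u^-$ is
\[
\frac1{2\sigma^2}\sum_{k=1}^nv(x_k,T)^2+\frac1{2\vartheta^2}\sum_{k=1}^n\int_0^Tr_t(x_k,t)^2\,dt .
\]
It tends to zero by \eqref{tiny}. By Pinsker's inequality, the total variation distance is at most $1/2$ for large $n$.

We conclude by Le Cam's two-point argument \cite{Tsy}. The two events $\{\|\widehat u-u^\pm(0)\|<\eta/2\}$ are disjoint. So under one of the two laws the error is at least $\eta/2$ with probability at least $1/4$. The risk is then at least $\eta^2/16$, which gives (b) after $c$ is decreased.
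\end{proof}

\begin{thebibliography}{99}

\bibitem{BFPRT} C. Bardos, U. Frisch, W. Pauls, S. S. Ray and E. S. Titi, \emph{Entire solutions of hydrodynamical equations with exponential dissipation}, Comm. Math. Phys. 293 (2010); arXiv:0812.0149.

\bibitem{Carasso} A. Carasso, \emph{Computing small solutions of Burgers' equation backwards in time}, J. Math. Anal. Appl. 59 (1977).

\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{EHS} T. Elgindi, W. Hu and V. \v Sver\'ak, \emph{On 2d incompressible Euler equations with partial damping}, Comm. Math. Phys. 355 (2017).

\bibitem{ELT} S. Ervedoza, K. Le Balc'h and M. Tucsnak, \emph{Reachability results for perturbed heat equations}, J. Funct. Anal. 283 (2022).

\bibitem{HDT} D. N. H\`ao, N. V. Duc and N. V. Thang, \emph{Stability estimates for Burgers-type equations backward in time}, J. Inverse Ill-Posed Probl. 23 (2015).

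\bibitem{Khoa} V. A. Khoa, \emph{Convergence of a spectral regularization of a time-reversed reaction-diffusion problem with high-order Sobolev-Gevrey smoothness}, arXiv:2109.02870.

\bibitem{KNT} M. Kirane, E. Nane and N. H. Tuan, \emph{Regularized solutions for some backward nonlinear parabolic equations with statistical data}, arXiv:1701.08459.

\bibitem{KRS} H. Koch, A. R\"uland and M. Salo, \emph{On instability mechanisms for inverse problems}, arXiv:2012.01855.

\bibitem{Nam} P. T. Nam, \emph{An approximate solution for nonlinear backward parabolic equations}, J. Math. Anal. Appl. 367 (2010).

\bibitem{NTT} E. Nane, Nguyen Hoang Tuan and Nguyen Huy Tuan, \emph{A random regularized approximate solution of the inverse problem for the Burgers' equation}, arXiv:1702.07987.

\bibitem{Pom} Ch. Pommerenke, \emph{On the derivative of a polynomial}, Michigan Math. J. 6 (1959).

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

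\bibitem{TKA} N. H. Tuan, V. A. Khoa and V. V. Au, \emph{Analysis of a quasi-reversibility method for a terminal value quasi-linear parabolic problem with measurements}, SIAM J. Math. Anal. 51 (2019); arXiv:1803.04641.

\end{thebibliography}

\end{document}
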